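\documentclass[a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\restr}[2]{#1|_{#2}}

\title{Six leaves and one interchange:\\ short proofs for phylogenetic mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Matsen, Mossel and Steel proved that an unordered pair of binary
  phylogenetic trees can be recovered in polynomial time from its
  restrictions to sets of at most six leaves. We derive this theorem,
  algorithm included, from two elementary facts: distinct binary trees
  have incompatible splits, and two partitions with more than one block
  each separate a common pair of points. The same facts show that
  $O(n\log n)$ adaptively chosen restrictions suffice for trees with
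  $n$ leaves. We also give a short proof of their theorem that, under
  the two state symmetric (CFN) model, a two class mixture on one tree
  can imitate another tree only across a single nearest neighbor
  interchange.
\end{abstract}

Different sites in a sequence alignment may have evolved on different
trees, or on one tree with different branch lengths. The distribution
of site patterns is then a weighted average of single-tree
distributions, called a \emph{phylogenetic mixture}. Direct calculation
with mixtures is practical only for a few taxa, which suggests the
question: how much about the large trees is decided by their small
subtrees?

Matsen, Mossel and Steel \cite{mms} showed that for a pair of trees, six
leaves decide everything. Their Theorem~23, stated as
Theorem~\ref{thm:six} below, reduces identifiability of the topologies
in a two-tree mixture to the six-taxon case. This reduction is used in
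\cite{aprs} under the name ``Six-to-Infinity Theorem.'' The paper
\cite{mms} contains several theorems, and we take this to be the main
one. Its proof builds a graph on quartet trees and determines the edges
by a case analysis on seven leaves, based on a quartet inference rule.

Later work has mostly concerned larger collections of trees. Sullivant
\cite{sullivant} obtained a bound logarithmic in the number of trees,
and Long and Sullivant \cite{long} gave a more direct proof of it. For
two unrooted trees that bound is seven. The bound of six for three trees
in \cite{long} uses the theorem of \cite{mms} as an input. Basire and
Hendriksen \cite{basire} study the related recovery of two rooted trees
from their one-leaf deletions. Humphries \cite{humphries} proved a bound
of $3k$ for $k\ge 2$ trees, which includes the uniqueness part of
Theorem~\ref{thm:six}; we know that thesis only through the account in
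\cite{sullivant} and have not been able to compare arguments.

As in \cite{long,mms,sullivant}, we take a union of small sets on which
trees differ. The simplification is to leave these sets unchosen for as
long as possible. Two distinct trees differ on \emph{every} transversal
of some four-block partition of the leaves, and this freedom lets us make
two such quartets overlap in two leaves. Seven-leaf sets never arise. The
whole proof is in Section~\ref{sec:six}, and Section~\ref{sec:fast} adds
a faster algorithm.

The second section treats the theorem of \cite{mms} with the longest
proof, Theorem~31 on ``mixed branch repulsion.'' The original uses eleven
lemmas, a classification of pairs of five-leaf trees, and three
propositions of Matsen and Steel \cite{ms}. We use one quartet
calculation and one sign argument (Theorem~\ref{thm:nni}). Mimicking
under other models is studied in \cite{ars}. The third section records a
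brief proof of the polytope theorem of \cite{mms}.

\section{Disentangling two trees}

In this section we recover a pair of trees from its small restrictions.
No substitution model is involved.

\subsection{Six leaves}
\label{sec:six}

Let $X$ be a set of $n\ge 3$ taxa and let $B(X)$ be the set of unrooted
binary phylogenetic trees with leaf set $X$. Write $\restr{T}{Y}$ for the
tree that $T$ induces on $Y\subseteq X$. For $\PP\subseteq B(X)$ put
$\restr{\PP}{Y}=\{\restr{T}{Y}:T\in\PP\}$. This is just a set, with no
record of which member came from which tree.

\begin{thm}[Matsen, Mossel and Steel]
  \label{thm:six}
  Let $\PP=\{T_1,T_2\}\subseteq B(X)$, where $T_1=T_2$ is allowed. The
  sets $\restr{\PP}{Y}$ with $|Y|\le 6$ determine $\PP$, and $\PP$ can
  be computed from them in time $O(n^7)$.
\end{thm}

Each edge of a tree induces a bipartition of $X$, called a \emph{split}.
Splits $A|A'$ and $C|C'$ are \emph{incompatible} if $A\cap C$,
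$A\cap C'$, $A'\cap C$ and $A'\cap C'$ are all nonempty. The one result
we quote is Buneman's splits-equivalence theorem (\cite{buneman}; see
Theorem~3.1.4 of \cite{ss}): a set of splits containing every split
$\{x\}|X-\{x\}$ is the set of splits of a phylogenetic tree on $X$ if and
only if its members are pairwise compatible, and the tree is then unique.

A \emph{transversal} of a partition is a set with exactly one element in
each block. We need two lemmas about transversals. Both are folklore.

\begin{lem}
  \label{lem:four}
  If $T,T'\in B(X)$ are distinct, there is a partition of $X$ into four
  blocks such that $\restr{T}{Y}\ne\restr{T'}{Y}$ for every transversal
  $Y$.
\end{lem}

\begin{proof}
  Each tree has $2n-3$ splits, the most that a phylogenetic tree on $X$
  can have. Together they have more, so some split of $T$ is
  incompatible with some split of $T'$. Take the four intersections as
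  blocks. The two splits divide any transversal into pairs in different
  ways.
\end{proof}

\begin{lem}
  \label{lem:two}
  Two partitions of $X$, each with more than one block, have
  transversals that share at least two elements.
\end{lem}

\begin{proof}
  It suffices to find two elements separated by both partitions. Take
  $x,y$ separated by the first. If they lie in one block of the second,
  take $z$ outside that block. The first partition separates $z$ from
  at least one of $x,y$, and the second separates it from both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
  We claim that for every $T\in B(X)$,
  \begin{equation}
    \label{eq:test}
    T\in\PP \quad\Longleftrightarrow\quad
    \restr{T}{Y}\in\restr{\PP}{Y}\ \text{ for all $Y$ with } |Y|\le 6 .
  \end{equation}
  The forward implication is clear. If $T\notin\PP$, apply
  Lemma~\ref{lem:four} to $T,T_1$ and to $T,T_2$. By
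  Lemma~\ref{lem:two} the resulting partitions have transversals
  $Y_1,Y_2$ with $|Y_1\cup Y_2|\le 4+4-2=6$. On $Y_1\cup Y_2$ the tree
  $T$ differs from both $T_1$ and $T_2$. This proves (\ref{eq:test}), so
  $\PP$ is determined.

  To compute $\PP$, start with the unique tree on three of the taxa and
  add the others one at a time. Suppose $\restr{\PP}{W}$ is known and
  $z\notin W$. Every member of $\restr{\PP}{W\cup\{z\}}$ arises by
  attaching $z$ to an edge of a member of $\restr{\PP}{W}$. This gives
  $O(n)$ candidates, and (\ref{eq:test}), applied on $W\cup\{z\}$, says
  exactly which to keep. Only the $O(n^5)$ sets $Y$ containing $z$ need
  checking. Each check takes constant time once the path lengths between
  the leaves of the candidate are tabulated, so all the rounds together
  take time $O(n^7)$.
\end{proof}

\noindent {\bf Remarks} \ An example in \cite{mms} shows that six cannot
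be lowered to five. For a set of $k\ge 2$ trees the same proof gives
(\ref{eq:test}) with Humphries' bound $3k$ in place of six, because each
further partition has a transversal through a leaf already chosen.

\subsection{A faster algorithm}
\label{sec:fast}

The bound $O(n^7)$ is the one given in \cite{mms}, where the authors
suggest that it might be improved. Lemma~\ref{lem:two} lets us use the
classical method for a single tree, which inserts each leaf by binary
search \cite{klw,pt}.

\begin{prop}
  \label{prop:fast}
  The set $\PP$ of Theorem~\ref{thm:six} can be computed in time
  $O(n^2\log n)$ by consulting $\restr{\PP}{Y}$ for $O(n\log n)$
  adaptively chosen sets $Y$ of size at most six.
\end{prop}

\begin{proof}
  Suppose $S_i=\restr{T_i}{W}$ is known for $i=1,2$, and let $z\notin W$.
  The three branches at an interior vertex of $S_i$ partition $W$. For
  any transversal $U$ of this partition, the quartet tree
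  $\restr{T_i}{U\cup\{z\}}$ shows which branch contains the edge where
  $z$ attaches. If the vertex is always a centroid of the subtree formed
  by the edges still possible, their number drops from $k$ to at most
  $\lceil k/2\rceil$. Thus $O(\log n)$ such quartet trees locate $z$.

  Begin with $|W|=3$. As long as every set $\restr{\PP}{U\cup\{z\}}$
  consulted has one member, a single search serves both trees. The first
  time there are two members, start again with $W=U\cup\{z\}$ and call
  them $S_1$ and $S_2$. These have a pair of incompatible splits, which
  we extend at every later insertion. As in Lemma~\ref{lem:four}, the
  pair gives a four-block partition of $W$.

  At each subsequent search step, Lemma~\ref{lem:two} supplies $U$ and a
  transversal $V$ of the four-block partition with $|U\cup V|\le 5$.
  Consult $Y=U\cup V\cup\{z\}$. Since $\restr{S_1}{V}\ne\restr{S_2}{V}$,
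  we can tell which member of $\restr{\PP}{Y}$ is $\restr{T_i}{Y}$, and
  read off $\restr{T_i}{U\cup\{z\}}$. Each step takes time $O(n)$.
\end{proof}

The order $n\log n$ is optimal, as each consultation has boundedly many
possible answers and $|B(X)|=(2n-5)!!$.

\section{Mimicking a different tree}

In this section we determine which trees a two class mixture can imitate
under the CFN model. The states are $\pm1$, uniformly distributed, and
they change independently along the edges. An edge of length $\gamma$ has
\emph{fidelity} $\theta=e^{-2\gamma}$ and change probability
$(1-\theta)/2$.

Let $R,S\in B(X)$. A mixture on $R$ is given by two sets of branch
lengths $\gamma,\gamma'$ and weights $\alpha,\beta>0$ with
$\alpha+\beta=1$. Branch lengths are finite and nonnegative. So that both
trees really are resolved, every interior edge of $S$ has positive
length, and every interior edge of $R$ has positive length in at least
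one class.

\begin{thm}[Matsen, Mossel and Steel]
  \label{thm:nni}
  Suppose $R\ne S$, and a two class mixture on $R$ has the same
  site-pattern distribution as a single set of branch lengths on $S$.
  Then $S$ is obtained from $R$ by one nearest neighbor interchange. The
  four rooted subtrees around the interchange have the same branch
  lengths in $S$ as in both classes on $R$.
\end{thm}

The four subtrees do not include the edges that join their roots to the
rest of the tree. We assume the hypotheses of the theorem throughout this
section.

\subsection{Quartets}

Let $q_A$ be the expected product of the states at the leaves in $A$. On
a single tree, independence of the changes shows that $q_{ab}$ is the
product of the fidelities on the path from $a$ to $b$. It also shows
that, if the tree induces $ab|cd$ with a central path of positive length,
\begin{equation}
  \label{eq:single}
  q_{abcd}=q_{ab}\,q_{cd}\;>\;q_{ac}\,q_{bd}=q_{ad}\,q_{bc}.
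\end{equation}

Put $w=\gamma'-\gamma$, a function on the edges of $R$. When
$\restr{R}{abcd}=ab|cd$, let $w_a,w_b,w_c,w_d$ be the sums of $w$ along
the four pendant paths of this quartet. The conclusions of the next lemma
are known from Propositions~3 and~7 of \cite{ms} and their refinement in
\cite{mms}. Like \cite{ms} we substitute the mixture into
(\ref{eq:single}); hyperbolic functions keep the calculation short.

\begin{lem}
  \label{lem:quartet}
  Let $\restr{R}{abcd}=ab|cd$, and consider the products
  \[
  (w_a+w_b)(w_c+w_d) \qquad\text{and}\qquad (w_a-w_b)(w_c-w_d).
  \]
  Their signs are $(0,0)$, $(+,+)$ or $(+,-)$ according as
  $\restr{S}{abcd}$ is $ab|cd$, $ac|bd$ or $ad|bc$. In the last two
  cases $w_aw_bw_cw_d<0$.
\end{lem}

\begin{proof}
  Write $s=w_a+w_b$, $t=w_c+w_d$, $u=w_a-w_b$ and $v=w_c-w_d$. The two
  fidelities of an edge are $me^{w}$ and $me^{-w}$, where
  $m=e^{-\gamma-\gamma'}$. Let $C$ be $2\alpha\beta$ times the product of
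  $m$ over the four pendant paths. Let $\phi,\phi'$ be the two fidelities
  of the central path, and put $\tau=\phi\phi'\in(0,1)$. Expanding, after
  multiplying $q_{abcd}$ by $\alpha+\beta=1$, gives
  \begin{align*}
    q_{abcd}/C&=K+\cosh(s+t), & q_{ac}q_{bd}/C&=L+\tau\cosh(u+v),\\
    q_{ab}q_{cd}/C&=K+\cosh(s-t), & q_{ad}q_{bc}/C&=L+\tau\cosh(u-v),
  \end{align*}
  where
  \[
  K=\frac{\alpha^2e^{s+t}+\beta^2e^{-s-t}}{2\alpha\beta}
  \;>\;
  L=\frac{(\alpha\phi)^2e^{s+t}+(\beta\phi')^2e^{-s-t}}{2\alpha\beta}.
  \]
  Now apply (\ref{eq:single}) to $S$. If $S$ induces $ab|cd$, the two
  entries in each column are equal, so $st=uv=0$.

  If $S$ induces $ac|bd$, the two entries in each row are equal and the
  first row exceeds the second. Subtracting and adding the rows gives
  \[
  \sinh s\sinh t=\tau\sinh u\sinh v>0,
  \qquad
  \cosh s\cosh t<\tau\cosh u\cosh v .
  \]
  Hence $st>0$ and $uv>0$, and
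  \[
  \sinh|s|\sinh|t|<\sinh|u|\sinh|v|,
  \qquad
  \tanh|s|\tanh|t|>\tanh|u|\tanh|v| .
  \]
  As $\sinh$ and $\tanh$ are increasing, one of $|s|-|u|$ and $|t|-|v|$
  is negative and the other is positive. Therefore
  $16\,w_aw_bw_cw_d=(s^2-u^2)(t^2-v^2)<0$. The case $ad|bc$ follows by
  exchanging $c$ and $d$.
\end{proof}

Call a quartet \emph{discordant} if $R$ and $S$ resolve it differently.
The two pendant paths at either end of its central path in $R$ form a
\emph{fork}, whose \emph{values} are the sums of $w$ along them. A fork
is \emph{null} if both values are zero, and \emph{active} if they differ
in absolute value. Lemma~\ref{lem:quartet} gives the following at once.

\begin{cor}
  \label{cor:fork}
  Both forks of a discordant quartet are active. If one fork of a quartet
  is active and the other is not null, the quartet is discordant. \qed
\end{cor}

\subsection{Larger trees}

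One more lemma carries us from quartets to the whole tree.

\begin{lem}
  \label{lem:edge}
  The central path in $R$ of a discordant quartet is a single edge.
\end{lem}

\begin{proof}
  Let $\restr{R}{abcd}=ab|cd$ be discordant. Since $w_aw_bw_cw_d<0$, we
  may assume by symmetry that $w_cw_d>0$. Suppose a leaf $z$ branches off
  at an inner vertex of the central path. Let $h_a,h_b,h_z$ be the sums
  of $w$ from that vertex to $a,b,z$. The quartets $az|cd$ and $bz|cd$ of
  $R$ share the active fork with values $(w_c,w_d)$, and their other
  forks have values $(h_a,h_z)$ and $(h_b,h_z)$.

  Since $h_a-h_b=w_a-w_b\ne0$, one of these two forks is not null. Its
  quartet is discordant, so $h_z\ne0$ by Lemma~\ref{lem:quartet}. Hence
  both quartets are discordant, and the same lemma gives $h_ah_z<0$ and
  $h_bh_z<0$. Thus $h_a-h_z$ and $h_b-h_z$ have the same sign, and so $S$
  pairs $z$ with the same one of $c,d$ in both quartets. Say $S$ induces
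  $ac|zd$ and $bc|zd$.

  In $S$ the paths from $a$ to $c$ and from $c$ to $b$ both avoid the
  path from $z$ to $d$. So $S$ induces $ab|zd$, as $R$ does. But one fork
  of this quartet is active, with values $(w_a,w_b)$, and the other has
  the nonzero value $h_z$. This contradicts Corollary~\ref{cor:fork}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nni}]
  By Lemma~\ref{lem:four} there is a discordant quartet, say $ab|cd$ in
  $R$ and $ac|bd$ in $S$. Its central path in $R$ is one edge. Deleting
  the ends of that edge leaves rooted subtrees $R_1,\ldots,R_4$, whose
  leaf sets $X_1,\ldots,X_4$ contain $a,b,c,d$ respectively.

  For distinct $x,y\in X_1$, the quartet $xy|cd$ is not discordant, by
  Lemma~\ref{lem:edge}. Its fork at $c,d$ is active, so its fork at $x,y$
  is null. Thus $w$ sums to zero from any vertex of $R_1$ to any leaf
  below it, and therefore vanishes on every edge of $R_1$. By symmetry
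  $w$ vanishes on each $R_i$.

  Let $R^*$ be obtained from $R$ by interchanging $R_2$ and $R_3$. Every
  transversal of $X_1,\ldots,X_4$ has the same four values as $abcd$, so
  by Lemma~\ref{lem:quartet} it is resolved in $S$ as in $R^*$. Any other
  quartet has a fork inside some $R_i$. That fork is null, so $S$
  resolves the quartet as $R$ does, and hence as $R^*$ does. By
  Lemma~\ref{lem:four}, $S=R^*$.

  For the branch lengths we follow the calculation in Proposition~4 of
  \cite{ms}. Take distinct $x,y\in X_i$ and $z\notin X_i$. On $S$, and in
  either class on $R$, the path from $x$ to the most recent common
  ancestor of $x$ and $y$ has fidelity $\sqrt{q_{xy}\,q_{xz}/q_{yz}}$.
  The quantities $q_{xy}$ and $q_{xz}/q_{yz}$ involve only edges of
  $R_i$. Each therefore takes the same value in the two classes, and so
  takes that value in their mixture. Thus the distance from each vertex
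  of $R_i$ to each leaf below it is the same in $S$ as in both classes,
  and these distances determine the branch lengths.
\end{proof}

\section{Vertices of the mixture polytope}

In this section the number of classes is unrestricted. Fix a distribution
$\pi$ giving positive probability to at least two states. For a partition
$\Pi$ of $X$, let $D_\Pi$ be the site-pattern distribution in which each
block receives a single state, drawn independently from $\pi$. The
\emph{random cluster model} cuts the edges of a tree independently, with
prescribed probabilities, and samples from $D_\Pi$ for the resulting
partition of the leaves. The following is Theorem~11 of \cite{mms}.

\begin{thm}[Matsen, Mossel and Steel]
  The mixtures of random cluster distributions on trees with leaf set $X$
  form a convex polytope whose vertices are the $D_\Pi$.
\end{thm}

\begin{proof}
  Every mixture is by definition a convex combination of the $D_\Pi$, and
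  every $D_\Pi$ arises by cutting fixed edges of a tree in which each
  block is a pendant subtree. As in \cite{mms}, consider pairs of leaves.
  Under $D_\Pi$, two leaves differ in state with probability $0$ if they
  share a block and $1-\sum_j\pi_j^2>0$ otherwise. These probabilities
  define a linear map sending the $D_\Pi$ to distinct vertices of a cube.
  Hence no $D_\Pi$ is a convex combination of the others.
\end{proof}

\section{Conclusion}

The number six in Theorem~\ref{thm:six} is $4+4-2$: a wrong tree differs
from each true tree on a quartet, and the two quartets can always be made
to share two leaves. The same overlap lets a pair of trees be found with
the same order of queries as a single tree. For mixed branch repulsion,
the signs of the branch length differences confine every disagreement to
one edge. Our arguments assume exact information, and it would be useful
to know whether Proposition~\ref{prop:fast} survives when some of the
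six-leaf restrictions are estimated incorrectly.

\end{document}
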